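# Separable Convex Functions between M$^\natural_2$-convex Minorants and L$^\natural_2$-convex Majorants

Claude

*Autonomous unpublished manuscript*

**Keywords:** discrete convex analysis, separation theorem, M-convexity, L-convexity, submodularity.

### Abstract

Murota–Shioura (1999) proved that a function which is both M$^\natural_2$-convex and L$^\natural_2$-convex is separable-convex. We strengthen this to a sandwich theorem: if an M$^\natural_2$-convex function $f$ and an L$^\natural_2$-convex function $g$ satisfy $f\le g$, then a separable-convex function lies between them. It can be chosen integer-valued if $f$ and the two convolution factors of $g$ are integer-valued. We also determine the largest classes of $f$ and of $g$ for which the sandwich theorem holds, in the case of $g$ among functions with bounded effective domain. A sharp, dimension-free stability bound for the theorem of Murota–Shioura follows.

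## 1 Introduction

A separation theorem takes two functions, one lying below the other, and finds a much simpler function between them. The model in combinatorial optimization is due to Frank [5]. If a supermodular set function lies below a submodular one, then a modular function lies between them, and it can be chosen integer-valued when the two given functions are.

The theory of "M-convex" and "L-convex" functions of Murota [14] carries this result over to the integer lattice. Its separation theorems place an affine function between a concave function and a convex function of the same type, either both M or both L.

Murota–Shioura [16] compared the two types with each other, and with the discrete convexity of Miller [11] and of Favati–Tardella [4]. They showed that a sum of two M$^\natural$-convex functions ("M$^\natural_2$-convex") and a convolution of two L$^\natural$-convex functions ("L$^\natural_2$-convex") are integrally-convex. From this they derived that the two classes meet exactly in the separable-convex functions [16, Theorem 3.17]. Moriguchi–Murota [12, Theorem 5.7] later obtained the same conclusion for multimodular and L$^\natural_2$-convex functions. To our knowledge, these are the strongest results of the kind. Both require a single function to belong to two classes, and neither says anything about two different functions, however close they may be.

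In this paper, we show that these results are the case $f=g$ of a sandwich theorem, in which both functions may be convex. If $f$ is "ultramodular", $g$ is "complementary", and $f\le g$, then a separable-convex function lies between them; there is also an integer-valued version (Theorem 3.1). Here $f$ may be any finite sum of M$^\natural$-convex and multimodular functions, and $g$ any finite convolution of submodular functions (Theorem 3.3). Integral convexity is not assumed, and it already fails for convolutions of three L$^\natural$-convex functions [16, Example 4.12].

The two hypotheses are exact (Theorem 3.4). A function with bounded effective domain can be separated in this way from all its M$^\natural$-convex minorants only if it is complementary. A function that is discretely-convex in Miller's sense can be separated from all its L$^\natural$-convex majorants only if it is ultramodular.

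As consequences, we extend both intersection theorems to any number of summands and factors (Theorem 4.1) and make them quantitative, with the best constant (Theorem 4.3). We also determine two intersections of classes for which the table in [12] gives only an inclusion (Theorem 4.2).

Section 2 collects the definitions. The sandwich theorem, its converse, and several examples are presented in Section 3, and the consequences in Section 4. The longer proofs are gathered in Section 5.

## 2 Definitions on Ultramodular and Complementary Functions

We first recall the standard classes, and then describe the two larger classes used in the main theorem.

Throughout, $V$ is a nonempty finite set, $\chi_X$ is the characteristic vector of $X\subseteq V$, and $\chi_v=\chi_{\{v\}}$. Vectors are ordered componentwise, with meet $\wedge$ and join $\vee$. We put
$$\sigma(x)=\sum_{v\in V}x(v),\qquad [a,b]=\{x\in\mathbf Z^V\mid a\le x\le b\}.$$

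A *function* is a map $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ whose effective domain $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$ is nonempty. It is *integer-valued* if its finite values are integers. The indicator function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere. For $p\in\mathbf R^V$ we write
$$f[-p](x)=f(x)-\langle p,x\rangle,\qquad f^*(p)=\sup_{x\in\mathbf Z^V}\{\langle p,x\rangle-f(x)\}.$$
The *convolution* of the *factors* $g_1,\dots,g_l$ is
$$(g_1\Box\cdots\Box g_l)(x)=\inf\Big\{\sum_j g_j(x_j)\ \Big|\ x_j\in\mathbf Z^V,\ \sum_j x_j=x\Big\}.$$
Sums and convolutions are considered only when they are functions in the above sense.

A function $h$ is *separable-convex* if $h(x)=\sum_v h_v(x(v))$, where each $h_v$ is finite exactly on an interval of integers and has nondecreasing differences there. A function $g$ is *submodular* if $g(x\wedge y)+g(x\vee y)\le g(x)+g(y)$ for all $x,y$, and *supermodular* if the reverse inequality holds. The same terms apply on $\mathbf R^V$.

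A function $f$ is *M$^\natural$-convex* if, whenever $x,y\in\mathrm{dom}\,f$ and $x(u)>y(u)$, we have
$$f(x-\chi_u+e)+f(y+\chi_u-e)\le f(x)+f(y)\tag{2.1}$$
for $e=\mathbf 0$ or for some $e=\chi_v$ with $x(v)<y(v)$. A function $g$ is *L$^\natural$-convex* if
$$g\left(\left\lfloor\frac{x+y}2\right\rfloor\right)+g\left(\left\lceil\frac{x+y}2\right\rceil\right)\le g(x)+g(y)\tag{2.2}$$
for all $x,y$. A sum of $k$ M$^\natural$-convex functions is called *M$^\natural_k$-convex*, and a convolution of $l$ L$^\natural$-convex functions is called *L$^\natural_l$-convex*.

For $V=\{1,\dots,n\}$, put $Tx=(x(1),x(1)+x(2),\dots,\sigma(x))$. A function $f$ is *multimodular* if $f(x)=\ell(Tx)$ for some L$^\natural$-convex $\ell$; see [15] for the equivalence with the original definition.

Finally, $f$ is *discretely-convex* [11, 16] if, for $x,y\in\mathrm{dom}\,f$ and $z=\alpha x+(1-\alpha)y$ with $0\le\alpha\le1$, the minimum of $f$ on $[\lfloor z\rfloor,\lceil z\rceil]$ is at most $\alpha f(x)+(1-\alpha)f(y)$. Every integrally-convex function has this property [16, Theorem 3.3].

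The following facts are known.

**Theorem 2.1 ([7], [14, Section 6.3], [16, Theorem 3.15, Lemma 3.16])**

(i) *L$^\natural$-convex functions are submodular. The converse holds when the effective domain is contained in $\{0,1\}^V$.*

(ii) *Separable-convex functions are M$^\natural$-convex and L$^\natural$-convex.*

(iii) *If $h$ is separable-convex, $\psi:\mathbf R\to\mathbf R$ is convex, and $u\ne v$, then $h(x)+\psi(x(u)+x(v))$ is M$^\natural$-convex.*

We now turn to the larger classes. A function $f$ is called *ultramodular* [10], or directionally convex [17], if

**(UM)** $\quad f(x)+f(y)\le f(a)+f(b)$ whenever $a\le x\le b$ and $x+y=a+b$.

Such a function is supermodular, and its differences $f(x+\chi_v)-f(x)$ are nondecreasing in $x$ wherever it is finite. If $a\le b$ are in $\mathrm{dom}\,f$, then $[a,b]\subseteq\mathrm{dom}\,f$. Separable-convex functions are ultramodular.

For a function $g$ with bounded effective domain, we consider the condition

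**(CM)** $\quad$ for every $p\in\mathbf R^V$, the set $\arg\min g[-p]$ has a least and a greatest element.

A function is called *complementary* if it is the pointwise limit of a nonincreasing sequence of functions that have bounded effective domains and satisfy (CM). It is *$\mathbf Z$-complementary* if these functions can be chosen integer-valued.

For a probability distribution $\lambda$ on a finite subset of $\mathbf Z^V$, write $\mathrm E_\lambda[g]=\sum_z\lambda(z)g(z)$ and $m(\lambda)=\sum_z\lambda(z)z$. Condition (CM) can be restated as an exchange property.

**Theorem 2.2** *For a function $g$ with bounded effective domain, the following are equivalent.*

(a) *$g$ satisfies* (CM).

(b) *$g^*$ is supermodular on $\mathbf R^V$.*

(c) *For any $x,y\in\mathrm{dom}\,g$ there are probability distributions $\lambda,\mu$ on $\mathrm{dom}\,g$ such that*
$$m(\lambda)\le x\wedge y,\qquad m(\lambda)+m(\mu)=x+y,\qquad \mathrm E_\lambda[g]+\mathrm E_\mu[g]\le g(x)+g(y).\tag{2.3}$$

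*Under these conditions, $\mathrm{dom}\,g$ has a least and a greatest element.*

Proof. See Section 5.1. □

Suppose that $\mathrm{dom}\,g$ is bounded and that $g_k$ decreases to $g$. Then $g_k^*\to g^*$ pointwise, so condition (b) passes to the limit. Thus a function with bounded effective domain is complementary if and only if it satisfies (CM), and it is $\mathbf Z$-complementary if and only if it is also integer-valued.

**Remark 2.3** The name comes from economics, where (b) says that goods are complements for the valuation $-g$. The equivalence of (a) and (b) is essentially the description of complements by edge directions due to Baldwin–Klemperer [2]. Condition (c) is a counterpart of the "exchangeability" that characterizes convex functions with *sub*modular conjugate; see [8] and the references there. □

## 3 Separation by Separable Convex Functions

In this section, we state the sandwich theorem and show that its hypotheses are exact. Table 1 compares it with the earlier results.

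Table 1: Conditions under which a separable-convex $h$ satisfies $f\le h\le g$

| $f$ | $g$ | relation | reference |
|---|---|---|---|
| supermodular on $\{0,1\}^V$ | submodular on $\{0,1\}^V$ | $f\le g$ | [5] |
| M$^\natural_2$-convex | L$^\natural_2$-convex | $f=g$ | [16, Th. 3.17] |
| multimodular | L$^\natural_2$-convex | $f=g$ | [12, Th. 5.7] |
| M$^\natural_k$-convex or multimodular | L$^\natural_l$-convex | $f\le g$ | Th. 3.3 |
| ultramodular | complementary | $f\le g$ | Th. 3.1 |

Our main result is the following.

**Theorem 3.1** *Let $f$ be ultramodular and $g$ be complementary, and suppose that $f(x)\le g(x)$ for all $x\in\mathbf Z^V$. Then there is a separable-convex function $h$ with*
$$f(x)\le h(x)\le g(x)\qquad(x\in\mathbf Z^V).\tag{3.1}$$
*If $f$ is integer-valued and $g$ is $\mathbf Z$-complementary, then $h$ can be chosen integer-valued.*

The two classes contain those studied in [12, 16].

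**Theorem 3.2**

(i) *A finite sum of functions, each M$^\natural$-convex or multimodular, is ultramodular.*

(ii) *A convolution of finitely many submodular functions is complementary. It is $\mathbf Z$-complementary if the factors are integer-valued.*

We prove Theorem 3.2 in Section 5.2 and Theorem 3.1 in Section 5.3. Together they give the next statement, which applies in particular to an M$^\natural_2$-convex $f$ and an L$^\natural_2$-convex $g$. The effective domains need not be bounded.

**Theorem 3.3** *Let $f$ be a finite sum of M$^\natural$-convex and multimodular functions, and let $g$ be a convolution of finitely many submodular functions. If $f\le g$, then* (3.1) *holds for some separable-convex $h$. If $f$ and the factors of $g$ are integer-valued, then $h$ can be chosen integer-valued.*

Call a pair $f\le g$ *separated* if (3.1) holds for some separable-convex $h$. Each hypothesis of Theorem 3.1 is already forced by a small part of the opposite class.

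**Theorem 3.4**

(i) *A function $g$ with bounded effective domain is complementary if and only if $(f,g)$ is separated for every M$^\natural$-convex $f\le g$.*

(ii) *A discretely-convex function $f$ is ultramodular if and only if $(f,g)$ is separated for every L$^\natural$-convex $g\ge f$.*

(iii) *An arbitrary function $f$ is ultramodular if and only if $(f,g)$ is separated for every submodular $g\ge f$.*

Proof. See Section 5.4. □

The class in Theorem 3.4 (i) is not exhausted by convolutions of submodular functions.

**Example 3.5** Let
$$S=\{(0,0,0),(1,1,0),(0,1,1),(1,2,1),(0,1,0)\}.$$
Its only incomparable points are $(1,1,0)$ and $(0,1,1)$. For this pair, (2.3) holds for $\delta_S$ with $\lambda$ and $\mu$ concentrated at $(0,0,0)$ and $(1,2,1)$. For comparable pairs (2.3) is trivial. Hence $\delta_S$ is complementary.

Suppose that $\delta_S$ is a convolution of submodular functions, so that $S$ is a Minkowski sum of sublattices. Since $(1,1,1)\notin S$, the set $S$ is not a sublattice, and therefore $S=S_1+S_2$ with $|S_1|,|S_2|\ge2$. Write $(0,1,0)=s+t$ with $s\in S_1$, $t\in S_2$, and take $s'\in S_1\setminus\{s\}$, $t'\in S_2\setminus\{t\}$. The linear form $L(x)=x_2-x_1-x_3$ is $1$ at $(0,1,0)$ and $0$ on the rest of $S$. This gives the contradiction
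$$1\le L(s+t)+L(s'+t')=L(s+t')+L(s'+t)=0.\qquad\Box$$

The order of $f$ and $g$ cannot be reversed.

**Example 3.6** Let $f$ and $g$ have effective domain $\{0,1\}^3$, on which
$$f(x)=1+|x_2+x_3-1|,\qquad g(x)=|x_1-x_2|+|x_1-x_3|.$$
Then $f$ is M$^\natural$-convex, $g$ is L$^\natural$-convex, and $g\le f$. A separable $h$ with $g\le h\le f$ would satisfy
$$4\le h(1,0,0)+h(0,1,1)=h(1,1,0)+h(0,0,1)\le2.\qquad\Box$$

For unbounded effective domains, supermodularity of $g^*$ is not enough. This is why complementarity is defined through a limit.

**Example 3.7** Let $g=\delta_S$ with $S=\{x\in\mathbf Z^2\mid x_1x_2\le0\}$. Then $g^*$ is finite only at $\mathbf 0$, and so it is supermodular. The function $f(x)=x_1x_2$ is ultramodular and $f\le g$. However, (3.1) would give
$$1\le h(0,0)+h(1,1)=h(1,0)+h(0,1)\le0.\qquad\Box$$

**Remark 3.8** For functions with effective domain $\{0,1\}^V$, Theorem 3.1 is Frank's theorem. When $g$ is given as $g_1\Box\cdots\Box g_l$ with submodular factors, one may also obtain a separable $h$ by applying the lattice form of that theorem [6, Theorem 4.12] to $f(x_1+\cdots+x_l)$ and $\sum_jg_j(x_j)$ on bounded intervals. By Example 3.5, this route does not reach the whole class identified in Theorem 3.4 (i). The proof in Section 5.3 needs no representation of $g$. □

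## 4 Relations among Classes of Discrete Convex Functions

In this section, we return to the intersections studied in [12, 16], and then measure how far a function is from each class.

### 4.1 Intersection of Two Classes

The case $f=g$ of Theorem 3.1 contains [16, Theorem 3.17] and [12, Theorem 5.7].

**Theorem 4.1** *A function is separable-convex if and only if it is ultramodular and complementary. In particular, for any $k,l\ge1$, an L$^\natural_l$-convex function that is also M$^\natural_k$-convex or multimodular is separable-convex.*

Proof. The "if" part is Theorem 3.1 with $f=g$. The other assertions follow from Theorems 2.1 and 3.2. □

A function is *globally discrete midpoint convex* [13] if (2.2) holds whenever $\|x-y\|_\infty\ge2$. It is *directed discrete midpoint convex* [18] if, for all $x,y$, the same inequality holds with the midpoint rounded componentwise toward $x$ in one term and toward $y$ in the other. Table 1 of [12] records that the intersection of either class with the L$^\natural_2$-convex functions contains the L$^\natural$-convex functions. Both inclusions are equalities.

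**Theorem 4.2** *A convolution $g$ of finitely many submodular functions is L$^\natural$-convex if* (2.2) *holds for all $x\le y$. In particular, an L$^\natural_l$-convex function that is globally or directed discrete midpoint convex is L$^\natural$-convex.*

Proof. Let $g=g_1\Box\cdots\Box g_l$, and take any decompositions $x=\sum_jx_j$ and $y=\sum_jy_j$. Put $a=\sum_j(x_j\wedge y_j)$ and $b=\sum_j(x_j\vee y_j)$. Then $a\le b$ and $a+b=x+y$. By (2.2) for $a,b$ and by submodularity,
$$g\left(\left\lfloor\frac{x+y}2\right\rfloor\right)+g\left(\left\lceil\frac{x+y}2\right\rceil\right)\le g(a)+g(b)\le\sum_jg_j(x_j)+\sum_jg_j(y_j).$$
Taking the infimum over the decompositions gives (2.2) for $x,y$.

Both kinds of midpoint convexity imply (2.2) for $x\le y$, since for such a pair the inequality is trivial when $\|x-y\|_\infty\le1$. □

### 4.2 Distance from Separable Convexity

For a function $\varphi$ and a class $\mathcal F$ of functions, put
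$$d(\varphi,\mathcal F)=\inf\{\varepsilon\ge0\mid \psi-\varepsilon\le\varphi\le\psi+\varepsilon\ \text{ for some }\psi\in\mathcal F\},$$
where $\inf\emptyset=+\infty$. Let $\mathcal S$ be the class of separable-convex functions. Let $\mathcal M$ be any class of ultramodular functions containing the M$^\natural$-convex ones, and $\mathcal L$ any class of complementary functions containing the L$^\natural$-convex ones. The M$^\natural_2$-convex and L$^\natural_2$-convex functions are one such choice.

**Theorem 4.3** *Every function $\varphi$ satisfies*
$$\max\{d(\varphi,\mathcal M),d(\varphi,\mathcal L)\}\le d(\varphi,\mathcal S)\le d(\varphi,\mathcal M)+d(\varphi,\mathcal L).\tag{4.1}$$
*In particular, $d(\varphi,\mathcal L)=d(\varphi,\mathcal S)$ for $\varphi\in\mathcal M$, and $d(\varphi,\mathcal M)=d(\varphi,\mathcal S)$ for $\varphi\in\mathcal L$.*

Proof. The first inequality holds because $\mathcal S\subseteq\mathcal M\cap\mathcal L$. For the second, let $f\in\mathcal M$ and $g\in\mathcal L$ be within $\alpha$ and $\beta$ of $\varphi$, respectively. Then $f-\alpha\le\varphi\le g+\beta$, so Theorem 3.1 gives $h\in\mathcal S$ with
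$$\varphi-2\alpha\le f-\alpha\le h\le g+\beta\le\varphi+2\beta.$$
Hence $h+\alpha-\beta$ is within $\alpha+\beta$ of $\varphi$. □

Thus an M$^\natural_2$-convex function is approximated no better by L$^\natural_2$-convex functions than by separable-convex ones. The upper bound in (4.1) is attained for all finite values of the two distances.

**Example 4.4** For $\alpha,\beta\ge0$, let $\varphi(x)=4\alpha x_1x_2-4\beta x_3x_4$ with effective domain $\{0,1\}^4$. On $\{0,1\}^2$, the function $4st$ is within $1$ of $2s+2t-1$. Replacing the second term of $\varphi$ by its affine approximation gives an M$^\natural$-convex function, and replacing the first gives an L$^\natural$-convex function (Theorem 2.1). Hence $d(\varphi,\mathcal M)\le\beta$ and $d(\varphi,\mathcal L)\le\alpha$.

A separable function has equal sums over the pairs $\{(0,0,1,0),(1,1,0,1)\}$ and $\{(1,0,0,0),(0,1,1,1)\}$. The sums of $\varphi$ over these pairs are $4\alpha$ and $-4\beta$, so $d(\varphi,\mathcal S)\ge\alpha+\beta$. By (4.1), all three estimates are equalities. □

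## 5 Proofs

### 5.1 Proof of Theorem 2.2

Put $D=\mathrm{dom}\,g$ and $S(p)=\arg\min g[-p]$.

(a) $\Rightarrow$ (b): Let $M(p)$ be the greatest element of $S(p)$, and let $d\ge\mathbf 0$. Since $D$ is finite, for small $\varepsilon>0$ the set $S(p\pm\varepsilon d)$ consists of the maximizers of $\pm\langle d,\cdot\rangle$ on $S(p)$. Hence
$$M(p-\varepsilon d)\le M(p)=M(p+\varepsilon d).$$
This holds at every $p$, so the piecewise constant map $t\mapsto M(p+td)$ is nondecreasing. Therefore $p\le q$ implies $M(p)\le M(q)$.

The right derivative of $g^*$ at $p$ in the direction $\chi_v$ is $M(p)(v)$. So, for $\alpha\ge0$,
$$g^*(p+\alpha\chi_v)-g^*(p)=\int_0^\alpha M(p+t\chi_v)(v)\,dt$$
is nondecreasing in $p$. Adding such differences one coordinate at a time, we see that $g^*(p+d)-g^*(p)$ is nondecreasing in $p$ for every $d\ge\mathbf 0$. With $d=p-p\wedge q=p\vee q-q$, this gives
$$g^*(p)-g^*(p\wedge q)\le g^*(p\vee q)-g^*(q).$$

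(b) $\Rightarrow$ (c): For $x,y\in D$, consider the following pair of dual linear programs. In the first, $\lambda$ and $\mu$ range over the probability distributions on $D$.
$$\begin{array}{lll}
\text{(P)}&\text{Minimize}&\mathrm E_\lambda[g]+\mathrm E_\mu[g]\\
&\text{subject to}&m(\lambda)+d=x\wedge y,\quad m(\mu)-d=x\vee y,\quad d\ge\mathbf 0;\\[1mm]
\text{(D)}&\text{Maximize}&\langle p,x\wedge y\rangle+\langle q,x\vee y\rangle-\alpha-\beta\\
&\text{subject to}&\langle p,z\rangle-\alpha\le g(z),\quad\langle q,z\rangle-\beta\le g(z)\quad(z\in D),\quad p\le q.
\end{array}$$
Problem (D) is feasible, and its constraints say that $\alpha\ge g^*(p)$, $\beta\ge g^*(q)$ and $p\le q$. Given a feasible solution, define
$$(r(v),s(v))=\begin{cases}(p(v),q(v))&(x(v)\le y(v)),\\ (q(v),p(v))&(x(v)>y(v)).\end{cases}$$
Then $r\wedge s=p$, $r\vee s=q$, and $\langle p,x\wedge y\rangle+\langle q,x\vee y\rangle=\langle r,x\rangle+\langle s,y\rangle$. By (b), the objective value is at most
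$$\langle r,x\rangle-g^*(r)+\langle s,y\rangle-g^*(s)\le g(x)+g(y).$$
By linear programming duality, (P) has a feasible solution of value at most $g(x)+g(y)$. This is (2.3).

(c) $\Rightarrow$ (a): Let $S$ be either $S(p)$ or $D$. For $x,y\in S$, the distributions in (2.3) are supported on $S$. Indeed, for $S=S(p)$ this follows from
$$\mathrm E_\lambda[g[-p]]+\mathrm E_\mu[g[-p]]\le2\min g[-p].$$
Let $x$ minimize $\sigma$ on $S$. For any $y\in S$ we get $\sigma(x)\le\sigma(m(\lambda))\le\sigma(x\wedge y)$, and hence $x\le y$. In the same way, $m(\mu)\ge x\vee y$ shows that a maximizer of $\sigma$ is the greatest element of $S$. This proves (a) and the last assertion of the theorem. □

### 5.2 Proof of Theorem 3.2

We use a local criterion for (UM).

**Lemma 5.1** *A function $f$ is ultramodular if it has the following two properties.*

(U1) *$f(x+\chi_u)+f(x+\chi_v)\le f(x)+f(x+\chi_u+\chi_v)$ for all $x$ and all $u,v\in V$, including $u=v$.*

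(U2) *For distinct $a\le b$ in $\mathrm{dom}\,f$, there is $u$ with $a(u)<b(u)$ and $a+\chi_u\in\mathrm{dom}\,f$.*

Proof. Let $a\le b$ be in $\mathrm{dom}\,f$. By (U2), they are joined within $\mathrm{dom}\,f$ by a path whose steps are unit vectors $\chi_u$. By (U1), the path stays in $\mathrm{dom}\,f$ when two consecutive steps are interchanged. Every ordering of the steps arises in this way, so $[a,b]\subseteq\mathrm{dom}\,f$.

For $x,y$ as in (UM), write $x-a=\sum_{i=1}^r\chi_{u_i}$ and $y-a=\sum_{j=1}^s\chi_{v_j}$. Apply (U1) with the pair $u_i,v_j$ at the point $a+\sum_{k<i}\chi_{u_k}+\sum_{k<j}\chi_{v_k}$. All points involved lie in $[a,b]$, and the sum of these inequalities over $i,j$ telescopes to (UM). □

(i) Property (UM) is preserved by addition, so it suffices to treat one summand.

Let $f$ be M$^\natural$-convex, let $a\le b$ be in $\mathrm{dom}\,f$, and let $a(u)<b(u)$. In (2.1) for the pair $b,a$, only $e=\mathbf 0$ is possible. Hence
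$$f(b-\chi_u)+f(a+\chi_u)\le f(a)+f(b),$$
which gives both (U1) and (U2).

Let $f(x)=\ell(Tx)$ be multimodular. For $u\le v$ we have $T\chi_u=\chi_U$ and $T\chi_v=\chi_W$, where $U=\{u,\dots,n\}\supseteq W=\{v,\dots,n\}$. So (U1) is (2.2) for $\ell$ at the points $Tx$ and $Tx+\chi_U+\chi_W$.

For (U2), let $u$ be the least index with $a(u)<b(u)$. The vector $d=T(b-a)$ is positive on $U$ and zero elsewhere. Repeated use of (2.2) gives $Ta+\lceil d/2^k\rceil\in\mathrm{dom}\,\ell$ for all $k\ge0$. For large $k$, this point is $Ta+\chi_U=T(a+\chi_u)$.

(ii) A submodular function with bounded effective domain satisfies (CM), because its sets $\arg\min g[-p]$ are finite sublattices. The conjugate of a convolution is the sum of the conjugates. By Theorem 2.2 (b), a convolution of such functions therefore satisfies (CM).

In general, restrict each factor to $\{x\mid\|x\|_\infty\le k\}$, with $k$ so large that no effective domain becomes empty. The restrictions are submodular, and they are integer-valued if the factors are. Their convolution decreases pointwise to the given one as $k\to\infty$. □

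### 5.3 Proof of Theorem 3.1

We treat a bounded effective domain first, with real and then with integer values, and finally pass to the limit. Three classical devices are adapted:

- the greedy construction of Edmonds [3] (see Bach [1] for products of chains);
- the rearrangement of a distribution onto a chain (cf. Lorentz [9]);
- the use of two chains of tight sets, familiar from polymatroid intersection [3].

An additional difficulty is that the exchange (2.3) may leave the interval $[x\wedge y,x\vee y]$, so the points where $h=g$ need not form a lattice.

Until the last part of this subsection, assume that $D=\mathrm{dom}\,g$ is bounded. Let $a$ and $b$ be its least and greatest elements (Theorem 2.2), and put $B=[a,b]$. Since $f\le g$, (UM) shows that $f$ is finite on $B$.

We describe separable functions on $B$ by their slopes. Put
$$I=\{0\}\cup\{(v,t)\mid v\in V,\ t\in\mathbf Z,\ a(v)<t\le b(v)\},$$
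$$I(x)=\{0\}\cup\{(v,t)\in I\mid t\le x(v)\}\qquad(x\in B).$$
Then $I(x\wedge y)=I(x)\cap I(y)$ and $I(x\vee y)=I(x)\cup I(y)$. For $c\in\mathbf R^I$, let
$$h_c(x)=\sum_{e\in I(x)}c(e)\qquad(x\in B),$$
and let $h_c=+\infty$ outside $B$. Call $c$ *monotone* if $c(v,t)\le c(v,t+1)$ whenever both are defined. This is the condition for $h_c$ to be separable-convex. We write $\overline h_c$ for the extension of $h_c$ to the convex hull of $B$ obtained by interpolating each univariate summand linearly. It depends linearly on $c$.

**Lemma 5.2** *If $x,y,\lambda,\mu$ satisfy* (2.3) *and $c$ is monotone, then*
$$\mathrm E_\lambda[h_c]\ge\overline h_c(m(\lambda)),\qquad \mathrm E_\mu[h_c]\ge\overline h_c(m(\mu)),\qquad \overline h_c(m(\lambda))+\overline h_c(m(\mu))\ge h_c(x)+h_c(y).\tag{5.1}$$

Proof. The first two are Jensen's inequality. For the third, note that $x(v)$ and $y(v)$ lie between $m(\lambda)(v)$ and $m(\mu)(v)$, and that the two pairs have the same sum. Apply the convexity of each summand. □

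**Lemma 5.3** *For each maximal chain $C$ of $B$, there is a monotone $c$ with $h_c\ge f$ on $B$ and $h_c=f$ on $C$.*

Proof. Let $C$ consist of $z_0=a,z_1,\dots,z_r=b$, where $z_k=z_{k-1}+\chi_{v_k}$. Put
$$c(0)=f(a),\qquad c(v_k,z_k(v_k))=f(z_k)-f(z_{k-1})\quad(1\le k\le r).$$
Then $h_c=f$ on $C$, and $c$ is monotone because the differences of $f$ are nondecreasing. For $x\in B$,
$$f(x)=f(a)+\sum_{k=1}^r\{f(x\wedge z_k)-f(x\wedge z_{k-1})\}.$$
If $z_k(v_k)>x(v_k)$, the $k$th term vanishes. Otherwise $x\wedge z_k=(x\wedge z_{k-1})+\chi_{v_k}$, and the term is at most $c(v_k,z_k(v_k))$ since $x\wedge z_{k-1}\le z_{k-1}$. Hence $f(x)\le h_c(x)$. □

Let $P$ be the set of monotone $c$ with $f\le h_c\le g$ on $B$. It is a polyhedron. It is bounded, because for $c\in P$ and $x\in B$ we have
$$f(x)\le h_c(x)\le h_c(a)+h_c(b)-h_c(a+b-x)\le g(a)+g(b)-f(a+b-x).\tag{5.2}$$

**Lemma 5.4** *$P$ is nonempty.*

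Proof. Let $h_1,\dots,h_N$ be the functions given by Lemma 5.3, one for each maximal chain. The minimax theorem for matrix games gives
$$\tau:=\min_\theta\max_{x\in D}\Big\{\sum_j\theta_jh_j(x)-g(x)\Big\}=\max_\nu\min_j\mathrm E_\nu[h_j-g],\tag{5.3}$$
where $\theta$ and $\nu$ range over the probability distributions on $\{1,\dots,N\}$ and on $D$. Each $\sum_j\theta_jh_j$ is separable-convex and at least $f$. So it suffices to show that $\tau\le0$.

Among the maximizers in (5.3), choose $\nu$ with the largest $\mathrm E_\nu[\sigma^2]$. Suppose that its support contains incomparable points $x,y$. Take $\lambda,\mu$ as in (2.3), and put $\varepsilon=\min\{\nu(x),\nu(y)\}$. Form $\nu'$ by removing mass $\varepsilon$ from each of $x$ and $y$ and adding $\varepsilon\lambda+\varepsilon\mu$.

By (2.3) and (5.1), we have $\mathrm E_{\nu'}[h_j-g]\ge\mathrm E_\nu[h_j-g]$ for every $j$. Thus $\nu'$ is also a maximizer. On the other hand,
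$$\sigma(m(\lambda))\le\sigma(x\wedge y)<\min\{\sigma(x),\sigma(y)\},\qquad \sigma(m(\lambda))+\sigma(m(\mu))=\sigma(x)+\sigma(y).$$
It follows that
$$\mathrm E_\lambda[\sigma^2]+\mathrm E_\mu[\sigma^2]\ge\sigma(m(\lambda))^2+\sigma(m(\mu))^2>\sigma(x)^2+\sigma(y)^2,$$
which contradicts the choice of $\nu$.

The support of $\nu$ is therefore a chain, and some $h_j$ agrees with $f$ on it. Hence $\tau\le\mathrm E_\nu[f-g]\le0$. □

The polytope $P$ need not be integral, even for integer data. For example, take one variable, let $f$ have the values $0,-1,1$ at $0,1,2$, and let $g$ have the values $0,1,1$ there. Then the slopes $(1/2,1/2)$ give a vertex of $P$. We show that a suitably chosen point is nevertheless integral.

**Lemma 5.5** *If $f$ and $g$ are integer-valued, then every maximizer $c$ of $\sum_{e\in I}c(e)^2$ over $P$ is an integral vector.*

Proof. Write $h=h_c$. Call $x\in B$ *$f$-tight* if $h(x)=f(x)$, and *$g$-tight* if $h(x)=g(x)$.

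**Claim 1** If $c(v,t)=c(v,t+1)$, then this common value $\gamma$ is an integer.

Proof. Let $\alpha,\beta$ be the integers such that the slopes $c(v,s)$ equal to $\gamma$ are those with $\alpha<s\le\beta$. Then $\beta-\alpha\ge2$. If some $f$-tight $x$ satisfies $\alpha<x(v)<\beta$, then $f\le h$ and (UM) give
$$\gamma\le f(x)-f(x-\chi_v)\le f(x+\chi_v)-f(x)\le\gamma,$$
and so $\gamma\in\mathbf Z$.

Suppose that there is no such point. Subtract $\varepsilon>0$ from $c(v,\alpha+1)$ and add it to $c(v,\beta)$. This lowers $h$ by $\varepsilon$ at the points with $\alpha<x(v)<\beta$ and changes no other value. For small $\varepsilon$ the new vector is monotone, by the choice of $\alpha$ and $\beta$, and hence lies in $P$. Its sum of squares is larger by $2\varepsilon^2$, a contradiction. □

Let $F=\{e\in I\mid c(e)\notin\mathbf Z\}$, and suppose that $F\ne\emptyset$. By Claim 1, the vector $c$ stays monotone under every sufficiently small change supported on $F$. Put $F(x)=F\cap I(x)$ and
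$$\mathcal A_f=\{\emptyset\}\cup\{F(x)\mid x\text{ is }f\text{-tight}\},\qquad \mathcal A_g=\{\emptyset\}\cup\{F(x)\mid x\text{ is }g\text{-tight}\}.$$
Since $h$ is an integer at tight points, the sum of $c$ over any member of $\mathcal A_f\cup\mathcal A_g$ is an integer.

**Claim 2** Each of $\mathcal A_f$ and $\mathcal A_g$ is closed under intersection and union.

Proof. The function $h-f$ is nonnegative and submodular on $B$. Its zeros therefore form a sublattice, which proves the claim for $\mathcal A_f$.

Let $x,y$ be $g$-tight, and take $\lambda,\mu$ as in (2.3). By Lemma 5.2,
$$h(x)+h(y)\le\mathrm E_\lambda[h]+\mathrm E_\mu[h]\le\mathrm E_\lambda[g]+\mathrm E_\mu[g]\le g(x)+g(y)=h(x)+h(y).$$
Hence every point in the supports of $\lambda$ and $\mu$ is $g$-tight, and all three inequalities in (5.1) are equalities for $c$.

Fix $e=(v,t)\in F$, and let $\eta=h_{\chi_e}$. For $z\in B$, the value $\eta(z)$ is $1$ if $e\in I(z)$ and $0$ otherwise. The inequalities (5.1) are linear in $c$, and they are valid for both $c+\varepsilon\chi_e$ and $c-\varepsilon\chi_e$ when $\varepsilon$ is small. They are therefore equalities for $\chi_e$ as well. Since the extension $\overline\eta$ is nondecreasing, we obtain
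$$\mathrm E_\lambda[\eta]=\overline\eta(m(\lambda))\le\eta(x\wedge y),\qquad \mathrm E_\mu[\eta]=\overline\eta(m(\mu))\ge\eta(x\vee y),$$
$$\mathrm E_\lambda[\eta]+\mathrm E_\mu[\eta]=\eta(x)+\eta(y).$$
Both expectations lie in $[0,1]$. If $\eta(x)=\eta(y)$, the last equation forces both to equal this common value. If $\eta(x)\ne\eta(y)$, the two inequalities force them to be $0$ and $1$, respectively. In either case,
$$\mathrm E_\lambda[\eta]=\eta(x\wedge y),\qquad\mathrm E_\mu[\eta]=\eta(x\vee y).$$
These values are $0$ or $1$, so $\eta$ is constant on each of the two supports.

This applies to every $e\in F\setminus\{0\}$, and the index $0$ belongs to every $I(z)$. Consequently $F(z)=F(x)\cap F(y)$ on the support of $\lambda$, and $F(z)=F(x)\cup F(y)$ on the support of $\mu$. As these points are $g$-tight, the claim follows. □

Take a maximal chain $\emptyset=A_0\subsetneq A_1\subsetneq\cdots\subsetneq A_r$ in $\mathcal A_f$, and call the sets $A_i\setminus A_{i-1}$ its *blocks*. Let $A\in\mathcal A_f$. By Claim 2 and maximality, $A\subseteq A_r$, and $(A\cap A_i)\cup A_{i-1}$ equals $A_{i-1}$ or $A_i$. Thus $A$ is a union of blocks. The sum of $c$ over a block is an integer, while none of its terms is. So every block has at least two elements, and there are at most $|F|/2$ blocks. The same applies to $\mathcal A_g$.

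If both families have exactly $|F|/2$ blocks, then both partition $F$, and the characteristic vectors of all the blocks are linearly dependent. In every case, these vectors span a proper subspace of $\mathbf R^F$. Hence there is a nonzero $\xi\in\mathbf R^I$, supported on $F$, whose sum over each member of $\mathcal A_f\cup\mathcal A_g$ is zero.

Then $h_\xi$ vanishes at every tight point. For small $\varepsilon>0$, both $c+\varepsilon\xi$ and $c-\varepsilon\xi$ therefore lie in $P$. One of them has a larger sum of squares than $c$, a contradiction. We conclude that $F=\emptyset$. □

Lemmas 5.4 and 5.5 prove Theorem 3.1 when $\mathrm{dom}\,g$ is bounded.

In the general case, let $g_1\ge g_2\ge\cdots$ converge to $g$, where each $g_k$ has bounded effective domain and satisfies (CM). Let $a_k$ and $b_k$ be the least and greatest elements of $\mathrm{dom}\,g_k$. The intervals $B_k=[a_k,b_k]$ increase, and their union $B_\infty$ is a product of intervals of integers containing $\mathrm{dom}\,g$.

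Since $f\le g\le g_k$, there is a separable-convex function $h^{(k)}$ with $\mathrm{dom}\,h^{(k)}=B_k$ and $f\le h^{(k)}\le g_k$. For $j\ge k$ and $x\in B_k$, the argument of (5.2) gives
$$f(x)\le h^{(j)}(x)\le g_k(a_k)+g_k(b_k)-f(a_k+b_k-x).$$
By a diagonal argument, a subsequence converges pointwise on $B_\infty$ to a finite limit $h$. Put $h=+\infty$ outside $B_\infty$. Then (3.1) holds.

Fix $x_0\in B_1$. Each $h^{(j)}$ satisfies
$$h^{(j)}(x)=h^{(j)}(x_0)+\sum_{v\in V}\big\{h^{(j)}\big(x_0+(x(v)-x_0(v))\chi_v\big)-h^{(j)}(x_0)\big\}$$
on $B_j$, and is convex in each coordinate. Both properties pass to the limit, so $h$ is separable-convex.

Finally, if $f$ is integer-valued and $g$ is $\mathbf Z$-complementary, then the $g_k$ and the $h^{(k)}$ can be chosen integer-valued. The limit $h$ is then integer-valued too. □

### 5.4 Proof of Theorem 3.4

The "only if" parts follow from Theorems 2.1, 3.1 and 3.2. We prove the "if" parts.

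(i) Take $p\in\mathbf R^V$, distinct $u,v\in V$, and $\alpha>0$. Put $q=p+\alpha\chi_u+\alpha\chi_v$ and
$$f(x)=\max\{\langle p,x\rangle-g^*(p),\ \langle q,x\rangle-g^*(q)\}.$$
Then $f\le g$, and $f$ is M$^\natural$-convex by Theorem 2.1 (iii). Let $h$ be a separable-convex function satisfying (3.1).

From $h\le g$ we get $g^*\le h^*$. From $h\ge f$ we get $h^*(p)\le g^*(p)$ and $h^*(q)\le g^*(q)$. Since $h^*$ is separable,
$$\begin{aligned}
g^*(p+\alpha\chi_u)+g^*(p+\alpha\chi_v)&\le h^*(p+\alpha\chi_u)+h^*(p+\alpha\chi_v)\\
&=h^*(p)+h^*(q)\le g^*(p)+g^*(q).
\end{aligned}$$

Now let $r,s\in\mathbf R^V$ have a rational difference, and choose $\alpha>0$ with $r-s\in\alpha\mathbf Z^V$. The vectors $r-r\wedge s$ and $s-r\wedge s$ have disjoint supports. Summing the above inequalities over a grid, as in Lemma 5.1, gives
$$g^*(r)+g^*(s)\le g^*(r\wedge s)+g^*(r\vee s).$$
Since $g^*$ is finite and continuous, this extends to all $r,s$. By Theorem 2.2, $g$ is complementary.

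(iii) For $a\le b$ in $\mathrm{dom}\,f$, let $g_{ab}$ agree with $f$ on $\{a,b\}$ and be $+\infty$ elsewhere. It is submodular, and $f\le g_{ab}$. Let $h$ be separable-convex with $f\le h\le g_{ab}$. For $x,y$ as in (UM),
$$f(x)+f(y)\le h(x)+h(y)\le h(a)+h(b)\le f(a)+f(b).$$
Thus $f$ is ultramodular.

(ii) If $b-a\in\{0,1\}^V$, then $g_{ab}$ is L$^\natural$-convex. The argument for (iii) therefore gives (UM) for such pairs $a,b$. This includes (U1) for $u\ne v$. For $u=v$, (U1) is the discrete convexity of $f$ at the midpoint of $x$ and $x+2\chi_u$.

We verify (U2) by induction on $\sigma(b-a)$. If $b-a\in\{0,1\}^V$, it follows from (UM) for this pair. Otherwise $b(v)-a(v)\ge2$ for some $v$. Discrete convexity at $(a+b)/2$ then provides $z\in\mathrm{dom}\,f\cap[a,b]$ with $a(v)<z(v)<b(v)$, and the induction hypothesis applies to $a\le z$. By Lemma 5.1, $f$ is ultramodular. □
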